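\documentclass{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A Helly property of the flow network method\\ on irreducible networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bubboloni and Gori (2018) proved that every complete and quasi-transitive relation on $n$ teams is an outcome of the flow network method. Their construction uses acyclic networks, and we show that this is almost always unavoidable. On an irreducible (strongly connected) network, the partial order given by the method has a Helly property: a set of teams has a lower bound whenever all its subsets of size at most three have one, and likewise for upper bounds. The number three is optimal. We deduce that the irreducible networks, and even all the networks containing a cycle, produce a fraction $2^{-n/2+o(n)}$ of the complete and quasi-transitive relations. Every such relation can be obtained from an irreducible network with two additional teams, while for $n\ge 8$ one is not always enough. Finally, for $n\ge 7$, the number of matches needed to produce a given relation by an arbitrary network is exactly $\lfloor (n-1)^2/4\rfloor+1$ in the worst case.
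\end{abstract}
\vspace{4mm}

\noindent \textbf{Keywords:} Network flow, quasi-transitive relation, irreducible network, Helly property, minimum cut, ranking problem.

\section{Introduction}

A league which publishes standings in the middle of its season has to compare teams that have met different opponents. The flow network method, due to Gvozdik (1987) and Belkin and Gvozdik (1989), does so by counting direct and indirect wins. A chain from $x$ to $y$ is a sequence of matches in which $x$ beat a team, that team beat another one, and so on up to $y$. Let $\varphi_{xy}$ be the largest number of chains from $x$ to $y$ no two of which share a match. The method puts $x$ above $y$ if $\varphi_{xy}>\varphi_{yx}$, and leaves the two teams tied if those numbers are equal.

As an illustration, take six teams whose results are as follows, each row giving the wins of two teams against each other:
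\begin{equation}\label{table}
\begin{array}{|c||c|c||c|}
\hline a_1&2&1&b_2\\
\hline a_1&2&1&b_3\\
\hline a_2&2&1&b_1\\
\hline a_2&2&1&b_3\\
\hline a_3&2&1&b_1\\
\hline a_3&2&1&b_2\\
\hline
\end{array}
\end{equation}
The method puts $a_i$ above $b_j$ whenever $i\neq j$, and ties all the other pairs (Example \ref{hexagon}). This competition is {\it irreducible}, meaning that there is a chain from each team to each other team. Irreducibility has been a standard assumption in the theory of paired comparisons since Zermelo (1929); see, for instance, Gonz\'alez-D\'iaz et al. (2014).

Let us now try to obtain the same pattern on eight teams $a_1,\dots,a_4,b_1,\dots,b_4$. It is enough to let $a_i$ beat $b_j$ once for all $i\ne j$, but that competition is not irreducible. One might expect to repair it by adding some upsets and balancing them with further matches, as in \eqref{table}. It turns out that this cannot be done. However many matches those eight teams play, the desired outcome is impossible as soon as the results contain a single cycle.

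\vspace{3mm}

Bubboloni and Gori (2018, Theorem 3 and Proposition 6) show that the outcomes of the method are exactly the complete and quasi-transitive relations. In other words, ``being above'' is always a partial order, and every partial order occurs. To produce a given order they let each team beat once every team below it, which gives an acyclic competition with up to $n(n-1)/2$ matches. Our purpose is to establish how far that result can be strengthened, by asking either for an irreducible competition or for fewer matches.

Call a team a lower bound of a set of teams if it is below or equal to each of them. Our main result says that, in an irreducible competition, a set has a lower bound as soon as all its subsets of size at most three have one, and that the same holds for upper bounds (Theorem \ref{helly}). The competition \eqref{table} shows that three cannot be replaced by two. Every outcome can still be obtained from an irreducible competition if two further teams are allowed to take part, but for $n\ge 8$ one further team may not suffice (Corollary \ref{two}).

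We then measure the loss caused by irreducibility. As $n\to\infty$, the irreducible competitions produce a fraction $2^{-n/2+o(n)}$ of all the outcomes (Theorem \ref{count}). We do not characterize those outcomes, but the Helly property alone determines their number up to a factor $2^{o(n)}$. The fraction is still $2^{-n/2+o(n)}$ if we only require the competition to contain a cycle (Corollary \ref{cycle}). Thus almost every outcome can arise only if each match was won by a team placed strictly above its opponent. The Schulze network method, which has the same range as the flow network method, loses no outcome on irreducible competitions (Proposition \ref{schulze}).

Finally, for $n\ge 7$, we prove that every outcome is produced by some competition, not necessarily irreducible, with at most $\lfloor (n-1)^2/4\rfloor+1$ matches, and that some outcome needs that many (Theorem \ref{matches}). This is the analogue for the flow network method of the question that Stearns (1959) and Erd\H{o}s and Moser (1964) studied for majority voting after McGarvey (1953).

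\vspace{3mm}

The closest earlier result on a restricted domain concerns competitions in which all pairs of teams meet equally often. There the method just counts wins (Belkin and Gvozdik, 1989; Bubboloni and Gori, 2018, Propositions 16 and 17), a fact recently applied to coalitions by Bubboloni and Moretti (2026). To our knowledge, neither the range on irreducible networks nor the number of matches has been treated in the literature. A different order, defined by the minimum cuts between a fixed source and a fixed sink, goes back to Picard and Queyranne (1980). Hu and Nechita (2025) observe that every order with a least and a greatest element arises in that way, and our Proposition \ref{extension} is in the same spirit.

The proofs use the uncrossing of minimum cuts, as in Dinitz et al. (1976), and a version for sets of a theorem of Lov\'asz (1973). The enumeration builds on Kleitman and Rothschild (1975), from whom we also take the idea of arranging a typical order in three layers, on Erd\H{o}s et al. (1976), and on the container method of Balogh et al. (2015) and Saxton and Thomason (2015).

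\section{Networks}

Throughout the paper $V$ is a set of $n\ge2$ vertices, or teams, and $A$ is the set of arcs, that is, of ordered pairs of distinct vertices. Logarithms are to base $2$. A {\it network} $N=(V,A,c)$ assigns to each arc $(x,y)$ a nonnegative integer capacity $c(x,y)$, the number of wins of $x$ against $y$. We write $|N|$ for the sum of all the capacities, which is the number of matches.

Paths and cycles are directed and use only arcs of positive capacity; a cycle may have length two. We call $N$ {\it acyclic} if it has no cycle, and {\it irreducible} if it has a path from each vertex to each other vertex.

For $S\subseteq V$, put $S^c=V\setminus S$ and
\[
c(S)=\sum_{x\in S,\,y\in S^c}c(x,y),\qquad \rho(S)=c(S^c).
\]
In particular $c(\varnothing)=c(V)=0$. For disjoint $X,Y\subseteq V$, let $d(X,Y)$ be the total capacity of the arcs between $X$ and $Y$ in both directions. Comparing the contributions of each arc to the two sides gives the standard identity
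\begin{equation}\label{sub}
c(S)+c(T)=c(S\cap T)+c(S\cup T)+d(S\setminus T,T\setminus S)\qquad\mbox{for all } S,T\subseteq V.
\end{equation}
The same identity holds with $\rho$ in place of $c$.

The number $\varphi_{xy}$ of the introduction is the maximum flow value from $x$ to $y$. We only use it through the Maxflow-Mincut Theorem,
\[
\varphi_{xy}=\min\{c(S): x\in S,\ y\notin S\},
\]
and its consequence (Gomory and Hu, 1961)
\begin{equation}\label{gh}
\varphi_{xz}\ge\min\{\varphi_{xy},\varphi_{yz}\}\qquad\mbox{for all distinct } x,y,z\in V.
\end{equation}

By a theorem of Lov\'asz (1973), a team $x$ such that $\varphi_{xz}\le\varphi_{zx}$ for all $z\neq x$ has at most as many wins as losses. That is the case $W=\{x\}$, $Z=W^c$ of the next lemma.

\begin{lemma}\label{lovasz}
Let $N$ be a network and let $W,Z\subseteq V$ be disjoint and nonempty. For $z\in Z$, put $q(z)=\min\{\rho(U): z\in U\subseteq W^c\}$. Assume that $q(z)\le c(Y)$ whenever $z\in Y\subseteq Z$. Then there exists $U$ such that $Z\subseteq U\subseteq W^c$ and $\rho(U)\le c(Z)$.
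\end{lemma}

\begin{proof}
For $z\in Z$, let $U_z$ be maximal under inclusion among the sets attaining $q(z)$. If $z'\in U_z\cap Z$, then $\rho(U_z\cap U_{z'})\ge\rho(U_{z'})$. By \eqref{sub} we get $\rho(U_z\cup U_{z'})\le\rho(U_z)$, and so $U_{z'}\subseteq U_z$.

Choose $z_1,\dots,z_m\in Z$, with $m$ minimum, such that the sets $U_j=U_{z_j}$ cover $Z$, and let $U$ be their union. By the previous remark, $z_j\notin U_l$ for $l\ne j$. The sets $Y_j=Z\setminus\bigcup_{l\neq j}U_l$ therefore satisfy $z_j\in Y_j\subseteq U_j$, and they are pairwise disjoint.

Let $e$ be the total capacity of the arcs going, for some $j$, from $Y_j$ to $Z\setminus Y_j$. Each of those arcs enters some $U_l$ and does not enter $U$. Each arc entering $U$ also enters some $U_l$. Hence
\[
\rho(U)+e\le\sum_{j=1}^m\rho(U_j)=\sum_{j=1}^m q(z_j)\le\sum_{j=1}^m c(Y_j)\le c(Z)+e.\qedhere
\]
\end{proof}

\section{Relations}

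Let $\mathbf T$ be the set of complete relations on $V$ which are quasi-transitive, that is, whose strict part $\succ$ is transitive. Taking the strict part is a bijection from $\mathbf T$ to the strict partial orders on $V$, and we describe an element of $\mathbf T$ by its strict part. By Kleitman and Rothschild (1975), the number $P_n=|\mathbf T|$ satisfies
\begin{equation}\label{KR}
\log P_n=\frac{n^2}{4}+\frac{3n}{2}+O(\log n).
\end{equation}

Fix $R\in\mathbf T$. If $x\succ y$, we say that $x$ is {\it above} $y$, that $y$ is {\it below} $x$, and that $x$ and $y$ are {\it comparable}. Distinct vertices which are not comparable are {\it tied}, and a set of pairwise tied vertices is an {\it antichain}. We put
\[
D(x)=\{x\}\cup\{y\in V: x\succ y\}.
\]
A {\it lower bound} of $X\subseteq V$ is a vertex lying in $D(x)$ for all $x\in X$, and an {\it upper bound} is a vertex $t$ with $X\subseteq D(t)$. We say that $R$ has the {\it Helly property} if every $X\subseteq V$ whose subsets of size at most three all have a lower bound has itself a lower bound, and the same is true for upper bounds.

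A vertex $x$ {\it covers} $y$ if $x\succ y$ and no $z$ satisfies $x\succ z\succ y$. The {\it cover graph} of $R$ is the undirected graph joining two vertices when one covers the other, and $h(R)$ is its number of edges. This graph is triangle-free and, together with the directions of its edges, it determines $R$.

A vertex $z\notin\{x,y\}$ {\it distinguishes} $x$ and $y$ if it is above exactly one of them or below exactly one of them. A {\it module} is a set $M\subseteq V$ containing every vertex which distinguishes two elements of $M$. We call $R$ {\it prime} if $V$ is its only module with at least two elements. Two vertices are {\it twins} if they have the same vertices above them and the same vertices below them. All these notions also apply to the restrictions of $R$ to subsets of $V$.

\section{Flow relations and tight sets}

The {\it flow relation} $\mathfrak F(N)$ of a network $N$ is the complete relation in which $x\succ y$ if and only if $\varphi_{xy}>\varphi_{yx}$. It belongs to $\mathbf T$ (Belkin and Gvozdik, 1989; Bubboloni and Gori, 2018, Theorem 3). Whenever a network is given, the terminology of the previous section refers to its flow relation. Reversing all the arcs reverses the flow relation and preserves irreducibility.

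Let $W\subseteq V$ with $|W|\ge2$. A set $S\subseteq V$ {\it splits} $W$ if $\varnothing\neq S\cap W\neq W$. Put
\[
\lambda=\min\{c(S): S\mbox{ splits }W\}=\min\{\varphi_{xy}: x,y\in W,\ x\ne y\},
\]
and call $S$ {\it tight} for $W$ if it splits $W$ and $c(S)=\lambda$. When the restriction of the flow relation to $W$ is prime, it can be read off from the tight sets.

\begin{lemma}\label{tight}
Let $N$ be a network and let $W\subseteq V$, with $|W|\ge 2$, be such that the restriction of $\mathfrak F(N)$ to $W$ is prime.
\begin{itemize}
\item[(i)] For distinct $x,y\in W$, we have $x\succ y$ if and only if $\varphi_{xy}>\lambda$, that is, if and only if no tight set contains $x$ and omits $y$.
\item[(ii)] Let $S$ and $T$ be tight. If some vertex of $W$ lies in both and some vertex of $W$ lies in neither, then $S\cap T$ and $S\cup T$ are tight and $d(S\setminus T,T\setminus S)=0$.
\end{itemize}
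\end{lemma}

\begin{proof}
$(i)$ For $x,y\in W$, write $x\to y$ if $x=y$ or $\varphi_{xy}>\lambda$. By \eqref{gh} this relation is transitive. Call $x$ and $y$ equivalent if $x\to y$ and $y\to x$. If they are not equivalent, then $\min\{\varphi_{xy},\varphi_{yx}\}=\lambda$, so that $x\succ y$ if and only if $x\to y$. By transitivity, each equivalence class is then a module of the restriction. By the definition of $\lambda$ there are at least two classes. Hence all the classes are singletons, and $(i)$ follows.

$(ii)$ Both $S\cap T$ and $S\cup T$ split $W$, so both have capacity at least $\lambda$. Now apply \eqref{sub}.
\end{proof}

\begin{proposition}\label{dichotomy}
Let $N$ be a network.
\begin{itemize}
\item[(i)] If $\mathfrak F(N)$ is prime, then $N$ is acyclic or irreducible.
\item[(ii)] If $N$ is acyclic, then $c(x,y)>0$ implies $x\succ y$, and $|N|\ge h(\mathfrak F(N))$.
\end{itemize}
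\end{proposition}

\begin{proof}
$(i)$ Take $W=V$. If $\lambda>0$, then $N$ is irreducible. If $\lambda=0$ and two vertices lay on a cycle, then by Lemma \ref{tight}\,$(i)$ each would be above the other.

$(ii)$ In an acyclic network, $x\succ y$ if and only if there is a path from $x$ to $y$. If $x$ covers $y$, that path is a single arc.
\end{proof}

\section{The Helly property of the flow network method}

We can now prove the main result.

\begin{theorem}\label{helly}
Let $N$ be an irreducible network. Then $\mathfrak F(N)$ has the Helly property.
\end{theorem}

\begin{proof}
By reversal, it is enough to deal with lower bounds. If the statement fails, then there is a set $\{a_1,\dots,a_k\}$ of $k\ge4$ vertices which has no lower bound, while all its proper subsets have one. Let $b_i$ be a lower bound of $\{a_j:j\ne i\}$. Thus $b_j\in D(a_i)$ if and only if $i\ne j$.

For $i\neq j$, it follows that $a_j\notin D(a_i)$ and $b_j\notin D(b_i)$. Moreover $a_i\notin D(b_j)$ for all $i,j$, since otherwise $a_i\in D(a_l)$ for $l\notin\{i,j\}$. Hence $W=\{a_1,\dots,a_k,b_1,\dots,b_k\}$ has $2k$ elements, and its only comparable pairs are $a_i\succ b_j$ with $i\ne j$.

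The restriction to $W$ is prime. Indeed, for $i\ne j$, a module contains both $a_i$ and $a_j$ if and only if it contains both $b_i$ and $b_j$. Also, for any $i,j$, a module containing $a_i$ and $b_j$ contains every $a_l$ with $l\notin\{i,j\}$. So a module with at least two elements contains $a_i,a_j,b_i,b_j$ for some $i\neq j$, then all the $a_l$, and then all the $b_l$. We may therefore use Lemma \ref{tight} for $W$, and $\lambda>0$ because $N$ is irreducible.

By Lemma \ref{tight}\,$(i)$ there are tight sets containing $a_i$ and omitting $b_i$. Let $T_i$ be one which is minimal under inclusion. Again by Lemma \ref{tight}\,$(i)$,
\[
T_i\cap W=\{a_i\}\cup\{b_j:j\ne i\}.
\]
For distinct $i,j,l$, both $T_i$ and $T_j$ contain $b_l$ and omit $a_l$. By Lemma \ref{tight}\,$(ii)$, $T_i\cup T_j$ is tight and
\begin{equation}\label{noarcs}
d(T_i\setminus T_j,T_j\setminus T_i)=0.
\end{equation}
Define
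\[
X_j=\bigcap_{i\ne j}T_i,\qquad Z=\bigcap_{i=1}^kT_i.
\]
The sets intersected in $X_j$ all contain $b_j$ and omit $a_j$, so $X_j$ is tight. Note that $Z\cap W=\varnothing$.

We first show that $c(Z)=\lambda$. The set
\[
T_1\cup X_1=\bigcap_{i=2}^k(T_1\cup T_i)
\]
is tight, as is seen by applying Lemma \ref{tight}\,$(ii)$ to one intersection at a time. Indeed, all the sets involved contain $a_1$. At the first step both $T_1\cup T_2$ and $T_1\cup T_3$ omit $a_4$, and at each later step both sets omit $a_2$. Next, a vertex of $T_1\setminus X_1$ lies in $T_1\setminus T_i$ for some $i\ge2$, while $X_1\setminus T_1\subseteq T_i\setminus T_1$ for all $i\ge 2$. So $d(T_1\setminus X_1,X_1\setminus T_1)=0$ by \eqref{noarcs}. Since $T_1\cap X_1=Z$, the identity \eqref{sub} for $T_1$ and $X_1$ gives $c(Z)=\lambda$. In particular $Z\ne\varnothing$.

We next show that
\begin{equation}\label{large}
\rho(U)\ge2\lambda\qquad\mbox{whenever } Z\subseteq U\subseteq W^c.
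\end{equation}
For $j\ne l$ we have $X_j\cap X_l=Z$ and $X_j\setminus Z\subseteq T_l\setminus T_j$. Thus the sets $X_j\setminus Z$ are pairwise disjoint and, by \eqref{noarcs}, no arc of positive capacity joins two of them. Put $X=X_1\cup X_2\cup X_3$. Two applications of \eqref{sub} give $c(X)=3\lambda-2c(Z)=\lambda$. The sets $X_j\setminus U$, for $j=1,2,3$, are pairwise disjoint and split $W$. An arc of positive capacity leaving one of them either enters $U$ or leaves $X$. Hence $3\lambda\le\rho(U)+c(X)$, which is \eqref{large}.

We finally use the fact that no vertex of $Z$ is a lower bound of $\{a_1,\dots,a_k\}$. Let $z\in Z$ and choose $i$ with $z\notin D(a_i)$. Then
\begin{equation}\label{small}
\varphi_{a_iz}\le\varphi_{za_i}\le c(Y)\qquad\mbox{whenever } z\in Y\subseteq Z.
\end{equation}
Take $S$ with $a_i\in S$, $z\notin S$ and $c(S)=\varphi_{a_iz}$. By \eqref{small}, $c(S)\le c(Z)=\lambda$. Suppose that $W\not\subseteq S$. Then $S$ is tight, and it omits some $a_j$, because a tight set containing $a_1,\dots,a_k$ would contain $W$. Both $S$ and $T_i$ contain $a_i$ and omit $a_j$, so $S\cap T_i$ is tight. As $z\in T_i\setminus S$, this contradicts the minimality of $T_i$.

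Therefore $z\in S^c\subseteq W^c$ and, in the notation of Lemma \ref{lovasz}, $q(z)\le\rho(S^c)=\varphi_{a_iz}$. By \eqref{small} the assumption of that lemma holds. We obtain $U$ with $Z\subseteq U\subseteq W^c$ and $\rho(U)\le c(Z)=\lambda$. Since $\lambda>0$, this contradicts \eqref{large}.
\end{proof}

The number three in the Helly property cannot be lowered.

\begin{example}\label{hexagon}{\rm
In the network described by \eqref{table}, the pairs of teams which met form a hexagon. Every nonempty proper subset of the vertices separates at least two of those pairs. So all the maximum flow values are at least $2$, and $\varphi_{a_ib_j}\ge3$ for $i\ne j$. The sets $\{b_i\}$ and $\{a_i\}\cup\{b_j:j\ne i\}$ have capacity $2$, so that all the other values equal $2$. Hence the network is irreducible and its comparable pairs are exactly $a_i\succ b_j$ with $i\neq j$. Any two of $a_1,a_2,a_3$ have a lower bound, but the three of them have none.}
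\end{example}

In the opposite direction, the next construction gives a large supply of flow relations of irreducible networks.

\begin{proposition}\label{extension}
Let $R\in\mathbf T$. Let $I$ be a set of vertices having no vertex below them, and $J$ a set of vertices having no vertex above them. Extend $R$ to two new vertices $s$ and $t$ by adding the strict comparisons
\[
t\succ s,\qquad x\succ s\ \mbox{ for } x\in V\setminus I,\qquad t\succ x\ \mbox{ for } x\in V\setminus J.
\]
Then the extension is the flow relation of an irreducible network on $V\cup\{s,t\}$.
\end{proposition}

\begin{proof}
The extended $\succ$ is transitive by the choice of $I$ and $J$, and below $D(x)$ refers to it. Give capacity $2$ to the arcs $(x,y)$ with $x\succ y$. Give capacity $1$ to $(s,t)$, to $(x,s)$ for $x\in I$, and to $(t,x)$ for $x\in J$. Give capacity $0$ to the other arcs. Every $x\in V$ lies on the cycle $x,s,t$, so the network is irreducible.

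Clearly $\varphi_{xy}\ge2$ if $x\succ y$. It is then enough to show that $\varphi_{xy}=1$ if $y\notin D(x)$. For $x\ne t$ we have $c(D(x))=1$: the only arc of positive capacity leaving $D(x)$ is $(x,s)$ if $x\in I$, and $(s,t)$ otherwise. For $x=t$ we have $y\in J$ and $\rho(\{y\})=1$.
\end{proof}

\begin{corollary}\label{two}
Every $R\in\mathbf T$ is the restriction to $V$ of the flow relation of an irreducible network with $n+2$ vertices. If $n\ge8$, then for some $R\in\mathbf T$ no irreducible network with fewer vertices has that property.
\end{corollary}

\begin{proof}
The first statement follows from Proposition \ref{extension}. For the second, choose eight vertices $a_1,\dots,a_4,b_1,\dots,b_4$ and let $a_i\succ b_j$, for $i\neq j$, be the only strict comparisons of $R$. By Theorem \ref{helly}, an irreducible network whose flow relation restricts to $R$ has a lower bound $s$ of the $a_i$ and an upper bound $t$ of the $b_i$. Neither lies in $V$, and $s=t$ would give $a_1\succ b_1$.
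\end{proof}

\section{Counting flow relations}

In this section $n$ is large and $r=\lceil n/(\log n)^2\rceil$. We call a graph on $V$ {\it typical} if $V$ can be divided into two sides so that:
\begin{itemize}
\item[(a)] the size of each side differs from $n/2$ by at most $r$;
\item[(b)] for every subset $F$ of a side with $|F|\ge r$, there is a set $E(F)$ of at most $3r$ vertices such that any one, two or three vertices of the other side, none of which lies in $E(F)$, have a common neighbour in $F$.
\end{itemize}

We need two known results. By Erd\H{o}s et al. (1976), almost all triangle-free graphs on $m$ labelled vertices are bipartite, so that there are $O(2^{m^2/4+m})$ of them.

The second is the following case of the container theorem (Saxton and Thomason, 2015, Corollary 3.6, in the form given by Balogh and Solymosi, 2018, Theorem 3.1). Consider a $3$-uniform hypergraph with $v$ vertices and average degree $\delta$, in which any two vertices lie in at most one hyperedge. Let $0<\varepsilon<1/2$ and $0<\tau<1/21600$ satisfy $4/(\delta\tau)+2/(\delta\tau^2)\le\varepsilon/72$. Then there are $2^{O(v\tau\log(1/\varepsilon)\log(1/\tau))}$ sets of vertices, each spanning at most a fraction $\varepsilon$ of the hyperedges, such that every set spanning no hyperedge is contained in one of them. The implied constant is absolute.

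\begin{lemma}\label{typical}
For large $n$, at most $2^{n^2/4-n^{3/2}}$ triangle-free graphs on $V$ are not typical.
\end{lemma}

\begin{proof}
Apply the container theorem to the hypergraph whose vertices are the edges of the complete graph on $V$ and whose hyperedges are its triangles. Here $\delta=n-2$, and we take $\tau=n^{-1/3}$ and $\varepsilon=n^{-1/4}$. We obtain at most $2^{n^{7/4}}$ graphs, each with at most $n^{11/4}$ triangles, such that every triangle-free graph is a subgraph of one of them. Those with fewer than $n^2/4-2n^{7/4}$ edges have altogether at most $2^{n^2/4-n^{7/4}}$ spanning subgraphs.

Consider one of the others, with $e$ edges. The number of edges between the neighbourhood of a vertex $x$ and its complement is the sum of the degrees of the neighbours of $x$, minus twice the number of triangles through $x$. By the Cauchy-Schwarz inequality, the average of this number over $x$ is at least $4e^2/n^2-6n^{7/4}$. So, for some division of $V$ into two sides, the number of edges inside the sides is at most
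\[
e(1-4e/n^2)+6n^{7/4}\le10n^{7/4}.
\]

It remains to count the non-typical graphs having a division with at most $10n^{7/4}$ inner edges. There are $2^{O(n^{7/4}\log n)}$ choices for the division and the inner edges. If (a) fails, there are at most $2^{n^2/4-r^2}$ choices for the other edges.

If (b) fails for $F$, take a maximal family of disjoint sets of one, two or three vertices of the other side, each without a common neighbour in $F$. It has more than $r$ members, for otherwise its union would serve as $E(F)$. There are $2^{O(n\log n)}$ choices for $F$ and $r$ of those sets. Each pair made of a vertex of $F$ and one of the sets specifies at most three edges which are not all present, and different pairs specify disjoint sets of edges. This leaves at most $(7/8)^{r^2}2^{n^2/4}$ choices for the edges between the sides. As $n^{7/4}\log n=o(r^2)$, the lemma follows.
\end{proof}

Let $P_n^{\rm irr}$ be the number of flow relations of irreducible networks on $V$, and let $P_n^{\rm H}$ be the number of relations in $\mathbf T$ with the Helly property.

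\begin{theorem}\label{count}
As $n\to\infty$,
\[
2^{n^2/4+n-O(\log n)}\le P_n^{\rm irr}\le P_n^{\rm H}\le2^{n^2/4+n+o(n)}.
\]
In particular, $P_n^{\rm irr}/P_n=2^{-n/2+o(n)}$.
\end{theorem}

\begin{proof}
The middle inequality is Theorem \ref{helly}, and the last statement follows from the inequalities and \eqref{KR}.

For the first inequality, fix distinct $s,t\in V$ and divide the other vertices into a set $X$ of size $\lfloor n/2\rfloor-1$ and a set $Y$. There are $2^{n-O(\log n)}$ choices. Take a bipartite graph between $X$ and $Y$ without isolated vertices, in one of $2^{n^2/4-n+O(1)}$ ways, and put $x\succ y$ when $x\in X$ and $y\in Y$ are adjacent. Then apply Proposition \ref{extension} with any of the $2^{n-2}$ choices of $I\subseteq Y$ and $J\subseteq X$. Different choices give different relations on $V$, and the inequality follows.

We turn to the last inequality. For each $R\in\mathbf T$, fix a listing of $V$ in which every vertex precedes the vertices above it. The cover graph and the listing determine $R$. By Lemma \ref{typical}, at most $n!\,2^{n^2/4-n^{3/2}}\le2^{n^2/4}$ relations have a non-typical cover graph.

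Let then $R$ have the Helly property and a typical cover graph $G$, with sides $X$ and $Y$. Call a set {\it small} if it has $O(r)$ elements, with an absolute implied constant. A small subset of $V$, even together with an ordering of it, can be chosen in $n^{O(r)}=2^{o(n)}$ ways. We will use the following fact, and its analogue with the order reversed.
\begin{itemize}
\item[$(*)$] Let $F$ and $K$ lie in opposite sides, with $|F|\ge r$, $|K|\ge2$ and $K\cap E(F)=\varnothing$. If $F$ precedes $K$ in the listing, then $K$ is an antichain and some vertex is below all of $K$.
\end{itemize}
Indeed, by (b), any three or fewer vertices of $K$ cover a common vertex. So $K$ is an antichain and, by the Helly property, it has a lower bound, which cannot belong to $K$.

We first arrange most of the vertices in layers. Put $\ell=6r+1$, and name the sides so that the $\ell$-th vertex of $X$ precedes the $\ell$-th vertex of $Y$. Let $X_1$ consist of the first $\ell$ vertices of $X$. Let $Y_1$ consist of the $(\ell+1)$-th to the $2\ell$-th vertices of $Y$, and $Y_2$ of the last $\ell$ vertices of $Y$. Let $M$ be the set of vertices of $Y$ listed between $Y_1$ and $Y_2$.

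Fewer than $\ell$ vertices of $X$ are listed between $Y_1$ and $Y_2$. Otherwise we could choose one of them, say $x_2$, and some $x_1\in X_1$, both outside $E(Y_1)\cup E(Y_2)$. They would have common neighbours $y_1\in Y_1$ and $y_2\in Y_2$, so that $y_2\succ x_2\succ y_1\succ x_1$, although $y_2$ covers $x_1$. Hence, up to a small set, $X$ is the union of a set $B$ preceding $M$ and a set $T$ following $M$. Also, $Y\setminus M$ is small.

\vspace{2mm}

Assume first that $|B|\ge r$ and $|T|\ge r$. By $(*)$, $M'=M\setminus(E(B)\cup E(T))$ is an antichain, some vertex $s$ is below all of $M'$, and some vertex $t$ is above all of $M'$. Let $R'$ be the restriction of $R$ to $V\setminus\{s,t\}$. Choose $F\subseteq M'$ with $|F|=r$. Let $B^*$ and $T^*$ be the sets of vertices which, in $R'$, are respectively below and above some vertex of $F$. They are disjoint from each other and from $M'$, so that
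\[
|B^*|+|T^*|\le n/2+O(r).
\]
By (b), the complement of $B^*\cup M'\cup T^*$ is small.

Every vertex of $M'\cup T^*$ is above $s$. Thus, given $R'$ and $F$, the set of vertices above $s$ is determined by a subset of $B^*$ and a small set. A vertex below $s$ is not in $M'$ and has no neighbour in $F$, so by (b) such vertices form a small set. Hence there are at most $2^{|B^*|+o(n)}$ choices for the comparisons involving $s$. Likewise there are at most $2^{|T^*|+o(n)}$ choices for those involving $t$. Taking into account the choices of $s$, $t$, $F$ and $R'$, and using \eqref{KR}, the number of relations in this case is at most
\[
P_{n-2}\,2^{n/2+o(n)}=2^{n^2/4+n+o(n)}.
\]

Assume next that one of $B$ and $T$ has fewer than $r$ elements. Then the other one and $M$ each fill a side up to a small set. Call these two sets $L$ and $H$, with $L$ preceding $H$. By $(*)$, $H\setminus E(L)$ is an antichain lying above some vertex $s$, and $L\setminus E(H)$ is an antichain lying below some vertex $t$. Let $H'$ and $L'$ be those antichains with $s$ and $t$ removed. The set $K=V\setminus(L'\cup H'\cup\{s,t\})$ is small.

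Choose $F\subseteq H'$ with $|F|=r$. Every vertex of $L'\setminus E(F)$ is covered by a vertex of $F$, and hence is not below $s$. Consequently $s\ne t$, and the vertices below $s$ form a small set. Likewise, the vertices above $t$ form a small set.

Let $R'$ be the restriction of $R$ to $V\setminus\{s,t\}$ and let $G'$ be its cover graph. As $G'$ is triangle-free on $n-2$ vertices, there are at most $2^{n^2/4+O(\log n)}$ choices for $s$, $t$ and $G'$. The set of vertices with a neighbour in $F$ in the graph $G'$ contains $L'\setminus E(F)$ and is disjoint from $H'$, so it differs from $L'$ by a small set. Given $G'$, there are therefore $2^{o(n)}$ choices for $L'$, $H'$ and $K$.

To recover $R'$ we must direct the edges of $G'$. No edge lies inside $L'$ or inside $H'$, and an edge between them has its upper end in $H'$. Since $L'$ is an antichain, all the edges between a given vertex of $K$ and $L'$ have the same direction, and the same holds for $H'$. The edges inside $K$ are directed by an ordering of $K$. So there are at most $4^{|K|}|K|!=2^{o(n)}$ choices for $R'$.

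Finally, there are at most $2^{|L'|+o(n)}$ choices for the comparisons involving $s$, and at most $2^{|H'|+o(n)}$ for those involving $t$. As $|L'|+|H'|\le n$, this case also contributes at most $2^{n^2/4+n+o(n)}$ relations.
\end{proof}

Replacing irreducibility by the much weaker requirement of having a cycle does not change the rate. The reason is that almost all orders are prime (see M\"ohring, 1984); we include the estimate we need.

\begin{corollary}\label{cycle}
As $n\to\infty$, the fraction of the relations in $\mathbf T$ which are the flow relation of some network on $V$ having a cycle is $2^{-n/2+o(n)}$.
\end{corollary}

\begin{proof}
Irreducible networks have cycles. By Theorem \ref{count} and Proposition \ref{dichotomy}\,$(i)$, it is enough to show that the fraction of non-prime relations is at most $2^{-n/2+O(\log n)}$. A relation with a module $M$ of size $j$, where $2\le j\le n-1$, is determined by $M$, by its restriction to $M$, and by its restriction to $M^c$ together with one fixed vertex of $M$. Put $m=\min\{j-1,n-j\}$. By \eqref{KR}, the fraction of such relations is at most
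\[
\binom nj\frac{P_jP_{n-j+1}}{P_n}\le2^{m\log n-m(n-1-m)/2+O(\log n)}.
\]
The function $m\log n-m(n-1-m)/2$ is convex in $m$ and, for large $n$, its maximum on $[1,(n-1)/2]$ is at $m=1$. Summing over $j$ completes the proof.
\end{proof}

By Proposition \ref{dichotomy}\,$(ii)$, each of the remaining relations comes only from competitions in which the winner of every match is placed above the loser.

\section{The number of matches}

For $R\in\mathbf T$, let $\mu(R)$ be the least value of $|N|$ over all the networks $N$ on $V$ with $\mathfrak F(N)=R$. One match for each covering pair gives $\mu(R)\le h(R)$. By Corollary \ref{cycle} and Proposition \ref{dichotomy}\,$(ii)$, equality holds for almost all $R$. The number $h(R)$ can be as large as $\lfloor n^2/4\rfloor$, but we will see that in the densest cases cycles allow a saving. Put
\[
g(p)=\left\lfloor\frac{(p-1)^2}{4}\right\rfloor+1.
\]

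\begin{lemma}\label{twinfree}
Let $R$ be a complete and quasi-transitive relation on $p\ge1$ vertices, no two of which are twins. Then $h(R)\le g(p)$.
\end{lemma}

\begin{proof}
A triangle-free graph on $p$ vertices which is not bipartite has at most $g(p)$ edges (Erd\H{o}s, 1962). Assume then that the cover graph is bipartite, with sides $X$ and $Y$. Call a vertex full if it is adjacent to the whole opposite side.

Suppose that $y,y'\in Y$ are distinct and full. As they are not twins, some vertex of $X$ is above one of them and below the other, so we may assume $y'\succ y$. A vertex above $y'$ cannot cover $y$, and a vertex below $y$ cannot be covered by $y'$. Hence $y'\succ x\succ y$ for all $x\in X$. If $X$ also had two full vertices, then by the same argument one of them would be below $y$, which is impossible.

So one side, say $Y$, has at most one full vertex. Then $h(R)\le(|X|-1)|Y|+1\le g(p)$.
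\end{proof}

\begin{theorem}\label{matches}
Let $n\ge7$. Then $\max_{R\in\mathbf T}\mu(R)=\lfloor(n-1)^2/4\rfloor+1$.
\end{theorem}

\begin{proof}
We first prove that $\mu(R)\le g(n)$ for all $R\in\mathbf T$. Let $R$ have $p$ classes of twins, and choose a representative in each class. The restriction $R'$ to the representatives has no two twins. Give capacity $1$ to the arcs $(x,y)$ such that $x$ covers $y$ in $R'$. In each class of size at least two, give capacity $1$ to the arcs of a cycle through all its vertices. Give capacity $0$ to the other arcs.

No path leaves a class and returns to it, so all the maximum flow values inside a class equal $1$. For $x$ and $y$ in different classes, there is a path from $x$ to $y$ if and only if $x\succ y$ in $R$. Thus the flow relation is $R$ and, by Lemma \ref{twinfree},
\[
\mu(R)\le g(p)+\min\{n,2(n-p)\}.
\]
If $p\ge4$ this is at most $g(n)$, because $g(m+1)-g(m)=\lfloor m/2\rfloor\ge2$ for $m\ge4$. If $p\le3$ it is at most $n+2\le g(n)$.

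\vspace{2mm}

We now construct $R$ with $\mu(R)\ge g(n)$. Put $k=\lfloor n/2\rfloor\ge3$ and divide $V$ into three layers. The bottom layer is $B=\{b,s\}$ and the middle layer is $X=\{x_1,\dots,x_k\}$. The top layer consists of $a_1,\dots,a_{k-2}$ and, if $n$ is odd, of a further vertex $t$. It has at least two elements since $n\ge7$. Each layer is an antichain. Each vertex is above all the vertices of the lower layers, except that $a_i$ is tied with $x_i$ for $i\le k-2$, and $x_k$ is tied with $b$. Note that $x_{k-1}$ is comparable with every vertex outside $X$. Counting the covering pairs gives $k^2-k+1$ if $n$ is even and $k^2+1$ if $n$ is odd, that is, $h(R)=g(n)$.

Let us check that $R$ is prime. Let $M$ be a module with $|M|\ge2$. Any two vertices of a layer are distinguished by a vertex of another layer, so $M$ meets two layers. Any two vertices of different layers, neither equal to $x_{k-1}$, are distinguished by $x_{k-1}$. Hence $M$ contains $x_{k-1}$ and some $y\notin X$. Every other vertex in the layer of $y$ distinguishes these two, so $M$ contains that layer. Every vertex of $X$ is comparable with some vertex of that layer, so $X\subseteq M$. Then $a_1,b\in M$, and the argument used for $y$ gives $M=V$.

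Let $\mathfrak F(N)=R$. By Proposition \ref{dichotomy}, either $|N|\ge h(R)=g(n)$ or $N$ is irreducible. Assume the latter and use Lemma \ref{tight} with $W=V$, so that $\lambda\ge1$.

We claim that $D(v)$ is tight for all $v\in X\cup\{a_1,\dots,a_{k-2}\}$. The nonempty set $V\setminus D(v)$ is connected by comparable pairs. Indeed, if $v=a_i$ it consists of $x_i$ and of top vertices above $x_i$. If $v\in X$, it contains the top layer and one of $x_{k-1},x_k$, which is below the whole top layer, and each of its other vertices is below some top vertex.

By Lemma \ref{tight}\,$(i)$ there are tight sets containing $v$, and they all contain $D(v)$. Let $S$ be a minimal one, and suppose $S\ne D(v)$. By connectedness there are comparable vertices $y\in S\setminus D(v)$ and $z\notin S$, and necessarily $z\succ y$. Some tight set $S'$ contains $v$ and omits $y$, and hence omits $z$. By Lemma \ref{tight}\,$(ii)$, $S\cap S'$ is tight, against the minimality of $S$. This proves the claim.

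The sets $D(x_j)$ all contain $s$ and omit $a_1$. By Lemma \ref{tight}\,$(ii)$, $B=D(x_1)\cap D(x_2)$ is tight, and so is $B\cup X'$ for every $X'\subseteq X$. If $n$ is odd, these sets and the sets $D(a_i)$ all contain $s$ and omit $t$, so their unions $V\setminus\{t\}$ and $V\setminus\{t,a_i\}$ are tight too. We now count matches by means of \eqref{sub}.
\begin{itemize}
\item The sets $\{b\}$ and $\{s\}$ give $d(\{b\},\{s\})=c(\{b\})+c(\{s\})-\lambda\ge1$.
\item For each $j$, the sets $\{x_j\}$ and $B$ give $d(\{x_j\},B)=c(\{x_j\})\ge\lambda+1\ge2$, because $x_j\succ s$.
\item For $j\ne i$, the sets $S=D(a_i)\setminus\{x_j\}$ and $D(a_i)\setminus\{a_i\}$ give $d(\{a_i\},\{x_j\})=c(S)-\lambda\ge1$, because $a_i\succ x_j$.
\item If $n$ is odd, the sets $V\setminus\{a_i\}$ and $V\setminus\{t\}$ give $d(\{a_i\},\{t\})=c(V\setminus\{a_i\})\ge1$.
\end{itemize}
The first three items account for at least $1+2k+(k-2)(k-1)=k^2-k+3$ matches, which exceeds $g(n)$ if $n$ is even. If $n$ is odd, the last item adds $k-2$ matches, so that $|N|\ge k^2+1=g(n)$.
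\end{proof}

\section{Comparison with the Schulze network method}

Given a network $N$, let $\sigma_{xy}$ be the largest value, over the paths from $x$ to $y$, of the smallest capacity along the path, with $\sigma_{xy}=0$ if there is no path. Following Schulze (2011), Bubboloni and Gori (2018, Section 10) consider the complete relation $\mathfrak S(N)$ in which $x$ is above $y$ when $\sigma_{xy}>\sigma_{yx}$. They derive the quasi-transitivity of both $\mathfrak F(N)$ and $\mathfrak S(N)$ from the inequality \eqref{gh}, which $\sigma$ satisfies as well, and they suggest comparing the two methods. The next elementary observation shows that Theorem \ref{helly} has no counterpart for $\mathfrak S$, and so does not follow from \eqref{gh} alone.

\begin{proposition}\label{schulze}
For every $R\in\mathbf T$, there is an irreducible network $N$ on $V$ with $\mathfrak S(N)=R$.
\end{proposition}

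\begin{proof}
Let $c(x,y)$ be $3$, $2$ or $1$ according as $x$ is above, tied with or below $y$ in $R$. All the capacities are positive, so the network is irreducible. By the transitivity of $\succ$, we have $\sigma_{xy}=3$ if $x\succ y$, and $\sigma_{xy}\le2$ otherwise. If $x$ and $y$ are tied, then $\sigma_{xy}=\sigma_{yx}=2$.
\end{proof}

The two methods thus have the same range $\mathbf T$ on all networks. On irreducible networks the Schulze network method keeps all of it, whereas the flow network method keeps a fraction $2^{-n/2+o(n)}$.

\vspace{10mm}
\noindent {\Large{\bf References}}
\vspace{2mm}

{\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

Balogh, J., Morris, R., Samotij, W., 2015. Independent sets in hypergraphs. Journal of the American Mathematical Society 28, 669-709.

Balogh, J., Solymosi, J., 2018. On the number of points in general position in the plane. Discrete Analysis. arXiv:1704.05089.

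Belkin, A.R., Gvozdik, A.A., 1989. The flow model for ranking objects. In: Problems of Cybernetics, Decision Making and Analysis of Expert Information, Moscow, 109-117 (in Russian).

Bubboloni, D., Gori, M., 2018. The flow network method. Social Choice and Welfare 51, 621-656. arXiv:1606.03898.

Bubboloni, D., Moretti, S., 2026. Comparison games and ranking of players. arXiv:2606.31955.

Dinitz, E.A., Karzanov, A.V., Lomonosov, M.V., 1976. On the structure of a family of minimal weighted cuts in a graph. In: Studies in Discrete Optimization, Nauka, Moscow, 290-306 (in Russian).

Erd\H{o}s, P., 1962. On a theorem of Rademacher-Tur\'an. Illinois Journal of Mathematics 6, 122-127.

Erd\H{o}s, P., Kleitman, D.J., Rothschild, B.L., 1976. Asymptotic enumeration of $K_n$-free graphs. In: Colloquio Internazionale sulle Teorie Combinatorie, Atti dei Convegni Lincei 17, Vol. II, 19-27.

Erd\H{o}s, P., Moser, L., 1964. On the representation of directed graphs as unions of orderings. Publications of the Mathematical Institute of the Hungarian Academy of Sciences 9, 125-132.

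Gomory, R.E., Hu, T.C., 1961. Multi-terminal network flows. Journal of the Society for Industrial and Applied Mathematics 9, 551-570.

Gonz\'alez-D\'iaz, J., Hendrickx, R., Lohmann, E., 2014. Paired comparisons analysis: an axiomatic approach to ranking methods. Social Choice and Welfare 42, 139-169.

Gvozdik, A.A., 1987. Flow interpretation of the tournament model for ranking. In: Abstracts of the VI-th Moscow Conference of Young Scientists on Cybernetics and Computing, Moscow, 56 (in Russian).

Hu, M., Nechita, I., 2025. Canonical partial ordering from min-cuts and quantum entanglement in random tensor networks. arXiv:2506.23894.

Kleitman, D.J., Rothschild, B.L., 1975. Asymptotic enumeration of partial orders on a finite set. Transactions of the American Mathematical Society 205, 205-220.

Lov\'asz, L., 1973. Connectivity in digraphs. Journal of Combinatorial Theory (B) 15, 174-177.

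McGarvey, D.C., 1953. A theorem on the construction of voting paradoxes. Econometrica 21, 608-610.

M\"ohring, R.H., 1984. Almost all comparability graphs are UPO. Discrete Mathematics 50, 63-70.

Picard, J.-C., Queyranne, M., 1980. On the structure of all minimum cuts in a network and applications. Mathematical Programming Study 13, 8-16.

Saxton, D., Thomason, A., 2015. Hypergraph containers. Inventiones Mathematicae 201, 925-992.

Schulze, M., 2011. A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. Social Choice and Welfare 36, 267-303.

Stearns, R., 1959. The voting problem. American Mathematical Monthly 66, 761-763.

Zermelo, E., 1929. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. Mathematische Zeitschrift 29, 436-460.

}

\end{document}
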